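# Sharp Bounds for Deterministic Estimation of the Number of Defective Items in One and Two Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many tests a deterministic group testing algorithm needs, in the worst case, to estimate the number of defective items among $n$ items within a factor $\lambda\ge1$. The tests are error-free and no bound on the number of defective items is given. For non-adaptive algorithms the answer is exactly $\lceil n/\lfloor\lambda\rfloor\rceil$. For two-round algorithms we determine it, for every $\lambda$, up to an additive constant. For adaptive algorithms we determine it up to an additive constant when $\lambda\le3$, and exactly when the fractional part of $\lambda$ is at most $1/2$. In particular, for fixed $\lambda$ and large $n$, testing every item separately is optimal in one round if and only if $\lambda<2$, and in two or more rounds if and only if $\lambda\le3/2$.

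**Keywords and phrases** Group Testing, Estimation, Deterministic Algorithms, Hypergraph Transversals

## 1 Introduction

A set $X$ of $n$ *items* has an unknown subset $I$ of *defective items*. A *test (query)* is a set $Q\subseteq X$, and its answer is 1 when $Q$ meets $I$ and 0 when it does not. Dorfman [10] proposed such pooled tests in order to screen blood samples at lower cost. The survey [3] describes their many later uses.

To *$\lambda$-estimate* the number of defective items is to output an integer $D$ with $|I|\le D\le\lambda|I|$. An estimate is all that is needed when, for example, one measures the rate of infection in a population of insects [15, 18].

An algorithm works in *rounds*. The queries of a round are asked together and may depend on the answers from earlier rounds. A *non-adaptive* algorithm has one round, and an *adaptive* algorithm has any number of rounds.

For constant $\lambda>1$ and constant failure probability, $O(\log n)$ non-adaptive randomized queries suffice [4, 9]. The lower bound $\Omega(\log n/\log\log n)$ was proved in [4, 14] and improved to $\Omega(\log n)$ in [6]. Deterministic algorithms are much weaker. Bshouty [4] and Agarwal, Flodin and Mazumdar [1] show that they need $\Omega(n)$ non-adaptive queries, and the same holds for adaptive queries [5]. Fewer queries suffice when a small upper bound on $|I|$ is given [1, 7]. We assume no such bound.

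These results leave open which deterministic algorithm is best, and even when pooling saves a single test. Put $k=\lfloor\lambda\rfloor$. Disjoint pools of size $k$ give an algorithm with $\lceil n/k\rceil$ queries, a grouping that is also used in [5]. In the other direction $n/\lambda$ queries are necessary, because $s$ queries cannot tell $I=X$ from a suitable set of at most $s$ items. So the question is whether overlapping pools can do the work of pools of fractional size $\lambda$. For $\lambda=1.5$, the factor used in [4], these bounds place the answer between $2n/3$ and $n$. For *finding* the defective items, the point at which pooling starts to help is a classical subject [2, 11, 17]. We know of no earlier study of it for worst-case estimation.

In this paper we show that the answer depends on the number of rounds. Let $T_1(n,\lambda)$, $T_2(n,\lambda)$ and $T_\infty(n,\lambda)$ be the optimal worst-case numbers of queries of deterministic non-adaptive, two-round and adaptive algorithms. For $j\ge1$ define

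$$c_j(\lambda)=\min\left\{\frac1k,\ \frac{j+k+1-\lambda}{j\lambda}\right\}.$$

We prove that for every $n\ge1$ and every $\lambda\ge1$,

$$T_1(n,\lambda)=\left\lceil\frac nk\right\rceil,\qquad 0\le T_2(n,\lambda)-c_{\lceil k/2\rceil}(\lambda)\,n\le5,\qquad T_\infty(n,\lambda)\ge c_k(\lambda)\,n.$$

Thus in one round the fractional part of $\lambda$ is of no use. The factor $1.99$ needs $n$ queries and the factor $2$ needs $\lceil n/2\rceil$. A second round removes all the jumps, since $c_{\lceil k/2\rceil}(\lambda)$ is continuous in $\lambda$. When $\lambda\le k+1/2$, the third bound shows that no number of rounds improves on $\lceil n/k\rceil$. For $\lambda<3$ we match the third bound up to an additive constant. The number of queries per item in this range, as $n\to\infty$, is as follows.

| $\lambda$ | One round | Two rounds | Adaptive |
|---|---|---|---|
| $[1,\,3/2]$ | $1$ | $1$ | $1$ |
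| $(3/2,\,2)$ | $1$ | $3/\lambda-1$ | $3/\lambda-1$ |
| $[2,\,5/2]$ | $1/2$ | $1/2$ | $1/2$ |
| $(5/2,\,8/3]$ | $1/2$ | $1/2$ | $(5-\lambda)/(2\lambda)$ |
| $(8/3,\,3)$ | $1/2$ | $4/\lambda-1$ | $(5-\lambda)/(2\lambda)$ |

We do not determine the adaptive constant when $k\ge3$ and $\lambda>k+1/2$. In that range we show that it is smaller than $1/k$ if $k=3$ or if $\lambda-k>2-\sqrt2\approx0.586$.

The one-round bound is a short consequence of a theorem of Lindström on equal unions of sets [12]. The same argument shows that disjoint pools of nearly equal size are optimal in one round for every concave accuracy requirement. Our main technical result is the two-round lower bound. For it we extend the transversal bound of Chvátal and McDiarmid [8] to hypergraphs whose small edges may be deleted instead of hit.

Section 2 contains the notation and the tools. Sections 3, 4 and 5 prove the lower bounds for one, two and arbitrarily many rounds. The algorithms are in Section 6.

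## 2 Preliminary Results

From now on all algorithms are deterministic unless we say otherwise, and they must be correct for every $I\subseteq X$. We write

$$k=\lfloor\lambda\rfloor,\qquad r=k+1,\qquad h=\lfloor r/2\rfloor=\lceil k/2\rceil,\qquad \ell=\lceil r/2\rceil,\qquad \gamma=h/k.$$

We will often use the relations

$$h+\ell=r,\qquad 1\le h\le\ell\le\min\{k,h+1\},\qquad 2\ell-2\le k\le2h.$$

Note also that $c_j(\lambda)<1/k$ if and only if $\lambda>k+k/(j+k)$.

Sets $A\subseteq B\subseteq X$ are *twins* for an algorithm if every query that it asks when $I=A$ has the same answer for $A$ and for $B$. The algorithm then has the same run, and the same output, on both sets. All our lower bounds construct twins.

▶ **Lemma 1.** *Let $A\subseteq B$ be twins for an algorithm that $\lambda$-estimates the number of defective items, and let $s$ be the number of queries it asks on them. If*

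$$js\ \ge\ (j+r)|A|-|B|+\frac jk\,(n-|B|)\tag{1}$$

*for some $j\ge1$, then $s\ge c_j(\lambda)n$.*

**Proof.** The common output $D$ satisfies $|B|\le D\le\lambda|A|$. Substituting $|A|\ge|B|/\lambda$ in (1) gives

$$s\ \ge\ \frac{j+r-\lambda}{j\lambda}\,|B|+\frac1k\,(n-|B|)\ \ge\ c_j(\lambda)n.$$ ◀

We need two known theorems. The first is due to Lindström [12]. Tverberg [16] gave a geometric proof of it.

▶ **Lemma 2** (Lindström). *Let $q\ge1$ be an integer and let $S_x$, $x\in Y$, be non-empty, not necessarily distinct, subsets of a finite set $S$. If $|Y|>q|S|$, then there are pairwise disjoint non-empty sets $Y_0,\dots,Y_q\subseteq Y$ such that $\bigcup_{x\in Y_i}S_x$ is the same for all $i$.*

The second is the Gallai–Edmonds theorem, see [13, Section 3.2]. A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. Such a graph has an odd number of vertices.

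▶ **Lemma 3** (Gallai–Edmonds). *In a finite graph, let $H_0$ be the set of vertices that are missed by some maximum matching. Let $H_1$ be the set of vertices outside $H_0$ that have a neighbour in $H_0$, and let $H_2$ be the set of all other vertices. Then every component of the graph induced by $H_0$ is factor-critical. Every maximum matching contains a perfect matching of $H_2$ and matches the vertices of $H_1$ into distinct components of $H_0$.*

We use it in the following form, in which some vertices need not be matched.

▶ **Lemma 4.** *Let $G$ be a finite graph and $\mathcal S$ a set of its vertices. The vertices of $G$ can be partitioned into sets $\mathcal C,\mathcal W,\mathcal K_1,\dots,\mathcal K_p$, where $p\ge0$ and $\mathcal C,\mathcal W$ may be empty, with the following properties.*

1. *Each $\mathcal K_i$ is disjoint from $\mathcal S$, induces a factor-critical graph, and has no neighbour outside $\mathcal K_i\cup\mathcal W$.*
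2. *Each vertex of $\mathcal W$ can be given a neighbour in some $\mathcal K_i$, called its partner, so that different vertices have partners in different $\mathcal K_i$.*
3. *The graph induced by $\mathcal C$ has a matching that covers $\mathcal C\setminus\mathcal S$.*

**Proof.** Take two disjoint copies of $G$, join the two copies of each vertex of $\mathcal S$ by an edge, and apply Lemma 3. Exchanging the copies is an automorphism without fixed points, and it preserves $H_0$.

If a copy of a vertex of $\mathcal S$ were in $H_0$, its component in $H_0$ would also contain the other copy. This component would be preserved by the exchange and would have even size, which is impossible. Hence no edge between the copies has an end in $H_0$.

Now restrict to the first copy. Let the $\mathcal K_i$ be the components of $H_0$ in it, and let $\mathcal W$ and $\mathcal C$ be its vertices in $H_1$ and $H_2$. Property 1 follows, and a maximum matching gives the partners. The same matching joins each vertex of $\mathcal C$ to another vertex of $\mathcal C$ or to its own copy. The latter is possible only for vertices of $\mathcal S$. ◀

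## 3 Lower Bound for Non-Adaptive Algorithms

In this section we prove $T_1(n,\lambda)\ge n/k$. We also allow an additive error. This shows that the bound is not an effect of rounding for small defective sets.

The idea is to describe each item by the set of queries that contain it. If $s<n/k$, Lemma 2 gives $k+1$ disjoint defective sets with the same answers. The smallest of them and the union of all of them are twins, and their sizes differ by a factor of at least $k+1>\lambda$. The next lemma repeats this step as long as possible.

▶ **Lemma 5.** *For every non-adaptive algorithm with $s$ queries and every integer $q\ge1$ there are twins $A\subseteq B$ with*

$$|B|\ge(q+1)|A|\qquad\text{and}\qquad|B|\ge q|A|+n-qs.$$

**Proof.** Call $B\subseteq X$ *good* if it can be split into $q+1$ classes, possibly empty, such that every query that meets $B$ meets all the classes. The empty set is good. Let $B$ be a largest good set, and let $S$ be the set of queries that miss $B$. For $x\notin B$ let $S_x$ be the set of queries in $S$ that contain $x$.

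No $S_x$ is empty, since otherwise $x$ could be added to any class. If $n-|B|>q|S|$, Lemma 2 gives sets $Y_0,\dots,Y_q\subseteq X\setminus B$. Adding one of them to each class gives a larger good set. Therefore $n-|B|\le q|S|$.

For each of the $s-|S|$ queries that meet $B$, choose one of its items in the smallest class. Let $A$ be the set of chosen items. Then $A$ and $B$ are twins, $|A|\le|B|/(q+1)$, and $|A|\le s-|S|$. The last inequality gives $|B|\ge n-q|S|\ge q|A|+n-qs$. ◀

▶ **Theorem 6.** *Let $\beta\ge0$. A non-adaptive algorithm whose output always satisfies $|I|\le D\le\lambda|I|+\beta$ asks*

$$s\ \ge\ \frac1k\left(n-\frac{\beta}{k+1-\lambda}\right)$$

*queries. In particular, $T_1(n,\lambda)\ge\lceil n/k\rceil$.*

**Proof.** Apply Lemma 5 with $q=k$. Multiply its first inequality by $\lambda-k$ and its second by $k+1-\lambda$, and add them. This gives

$$|B|\ge\lambda|A|+(k+1-\lambda)(n-ks).$$

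Since $A$ and $B$ are twins, we also have $|B|\le\lambda|A|+\beta$. ◀

The theorem also holds for non-adaptive Las Vegas algorithms, that is, randomized algorithms whose output is always correct. Fixing the seed gives a correct deterministic algorithm whose number of queries does not depend on $I$.

Lemma 5 settles other accuracy requirements as well, such as $D\le|I|+\sqrt{|I|}$. The *balanced algorithm* with $s$ queries splits $X$ into $s$ pools whose sizes differ by at most one. It outputs the total size of the pools with answer 1.

▶ **Theorem 7.** *Let $g:[0,\infty)\to[0,\infty)$ be concave and non-decreasing, and let $1\le s\le n$. If some non-adaptive algorithm with $s$ queries always satisfies $|I|\le D\le g(|I|)$, then so does the balanced algorithm with $s$ queries.*

**Proof.** Write $n=qs+m$ with $0\le m<s$. When $|I|=d$, the output of the balanced algorithm lies between $d$ and

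$$\varphi(d)=\min\{(q+1)d,\ qd+m,\ n\}.$$

The function $\varphi$ is linear on $[0,m]$, linear on $[m,s]$, and constant after $s$. So it suffices to prove $g\ge\varphi$ at $0$, $m$ and $s$. At $0$ this is clear. Choosing one item from each non-empty query of the given algorithm produces a twin of $X$ with at most $s$ items. Hence $g(s)\ge n$.

Now let $m>0$. By Lemma 5 there is $\alpha=|A|$ with $g(\alpha)\ge(q+1)\alpha$ and $g(\alpha)\ge q\alpha+m$. If $\alpha\ge m$, concavity on $[0,\alpha]$ gives $g(m)\ge(q+1)m$. If $\alpha<m$, then $g(d)\ge qd+m$ holds at $d=\alpha$ and at $d=s$. By concavity it holds at $d=m$. ◀

## 4 Lower Bound for Two-Round Algorithms

▶ **Theorem 8.** *For every $n\ge1$ and $\lambda\ge1$ we have $T_2(n,\lambda)\ge c_h(\lambda)n$.*

We first explain the proof. In the first round an adversary answers 0 whenever this eliminates at most $k$ new items. Every other query then has at least $r$ remaining items. If the second-round queries were also this large, we could use the theorem of Chvátal and McDiarmid [8]. It says that $m$ sets of size at least $r$ on $v$ points can all be met by at most $(v+hm)/(h+r)$ points. Such a transversal is a twin of the set of all remaining items.

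However, the second round may contain small queries that cut up the positive queries of the first round. Answering 1 to all of them forces too many defective items. Answering 0 to all of them may contradict the first round. The next lemma shows that a good mixture always exists.

▶ **Lemma 9.** *Let $\mathcal F$ be a finite family of subsets of a finite set $V$, with repetitions allowed. There are sets $A\subseteq B\subseteq V$ such that $A$ meets every member of $\mathcal F$ that has at least $r$ items or meets $B$, and*

$$h|\mathcal F|+|B|-\gamma|V\setminus B|-(h+r)|A|\ \ge\ 0.\tag{2}$$

When all members have at least $r$ items, (2) implies the bound of [8]. The reduction to a matching problem at the start of the proof also follows [8].

**Proof.** We use induction on $|V|$. Suppose that an item $x$ lies in at least three members. Delete $x$ and these members, apply the induction hypothesis, and add $x$ to both $A$ and $B$. The deleted members are met by $x$, and the other members are not affected. The left side of (2) grows by at least $3h+1-(h+r)=2h-k\ge0$. So we may assume that every item lies in at most two members.

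Call a member *small* if it has fewer than $\ell$ items and *large* if it has at least $r$ items. We will mark each member as *kept* or *dropped*. We will also form disjoint *pairs*, each consisting of two kept members that intersect. A kept member that is in no pair is a *single*. Every large member will be kept, and every single will be non-empty and disjoint from the dropped members.

Given these choices, let $B$ be the set of items that lie in no dropped member. Let $A$ consist of one common item from each pair and one item from each single. No item lies in three members, so $A\subseteq B$. The set $A$ meets every kept member, and $B$ meets no dropped member. Hence $A$ meets all the required members. The left side of (2) is at least

$$|B|-\gamma|V\setminus B|+h\cdot\#\text{dropped}-\ell\cdot\#\text{pairs}-r\cdot\#\text{singles}.\tag{3}$$

Let $G$ be the graph on $\mathcal F$ in which two members are adjacent if they intersect. Apply Lemma 4, with $\mathcal S$ the set of small members. Keep every member of $\mathcal W$ and its partner, and make them a pair.

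The *balance* of one of the classes $\mathcal C,\mathcal K_1,\dots,\mathcal K_p$ is its share of (3). It counts the items in the union of the class, the dropped members and singles of the class, and the pairs that have a member in the class. An item contributes $1$ if it is in $B$ and $-\gamma$ otherwise.

By property 1 of Lemma 4, the unions of these classes are pairwise disjoint. All members of $\mathcal W$ are kept, so each balance depends only on the choices inside its class. Items outside all these unions are in $B$. It is therefore enough to make each balance non-negative.

▷ **Claim 10.** The balance of $\mathcal C$ can be made non-negative.

*Proof.* Take the matching given by property 3, and drop the unmatched members. If $Q$ and $Q'$ are matched and $|Q|+|Q'|\ge2\ell$, keep them as a pair. Otherwise drop both. A large member is matched to a non-empty member and $r+1\ge2\ell$, so it is kept.

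Let each kept member of $\mathcal C$ give weight $1/2$ to each of its items. Let each dropped member give weight $-(\gamma+1/2)$ to each of its items. An item lies in at most two members, so its contribution is at least its total weight. If it lies in two dropped members, its contribution exceeds its weight by $\gamma+1$. Thus the balance is at least a sum of terms of three kinds.

- An unmatched member $Q$ is small, so $|Q|\le\ell-1\le k/2$. Its term is $h-(\gamma+\frac12)|Q|\ge h/2-k/4\ge0$.
- The term of a kept pair is $(|Q|+|Q'|)/2-\ell\ge0$.
- Two matched members that are dropped share an item and satisfy $|Q|+|Q'|\le2\ell-1\le k+1$. Their term is at least $2h-(\gamma+\frac12)(k+1)+(\gamma+1)=h-(k-1)/2>0$. ◁

▷ **Claim 11.** The balance of each $\mathcal K=\mathcal K_i$ can be made non-negative.

*Proof.* Let $\mathcal K$ have $2m+1$ members, and let their union have $v$ items. Every member has at least $\ell$ items. After any one member is removed, the others can be arranged in $m$ pairs. At most one member is a partner.

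*Case 1: $\mathcal K$ has a large member.* Let $t$ be the minimum of $r$ and the sizes of the members, so that $\ell\le t\le r$. We first show that

$$v\ge m\ell+t.\tag{4}$$

If $m=0$, then $v\ge r=t$. If $m\ge1$, counting incidences gives $2v\ge r+2mt$. Since $v$ is an integer, $v\ge\ell+mt$. This implies (4), because $(m-1)(t-\ell)\ge0$. There are now three possibilities.

- If $\mathcal K$ contains a partner, keep all members and pair up the other $2m$. The balance is $v-(m+1)\ell\ge0$.
- If there is no partner and $t=r$, keep all members and form $m$ pairs and one single. The balance is $v-m\ell-r\ge0$.
- If there is no partner and $t\le k$, drop one member of size $t$, and keep and pair up the rest. The balance is $(v-t)-\gamma t+h-m\ell\ge h-\gamma k=0$.

*Case 2: every member of $\mathcal K$ has at most $k$ items.* If there is no partner, drop all members. The balance is $(2m+1)h-\gamma v\ge0$, since $v\le(2m+1)k$. If there is a partner and $v\ge(m+1)\ell$, keep all members and pair up the other $2m$. The balance is $v-(m+1)\ell\ge0$.

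In the remaining case there is a partner and $v\le(m+1)\ell-1$. As $v\ge\ell$, we have $m\ge1$, and

$$v-1\le(2\ell-2)+(m-1)\ell\le mk.$$

Keep the partner and drop the other $2m$ members. An item that the partner shares with its member of $\mathcal W$ stays in $B$. The balance is therefore at least

$$1-\gamma(v-1)+2mh-\ell\ \ge\ 1+mh-\ell\ \ge\ 0.$$ ◁

No large member was dropped. Singles occur only in classes $\mathcal K_i$ with no dropped member, so they are non-empty and meet no dropped member. The two claims show that (3) is non-negative. ◀

**Proof of Theorem 8.** Start with $V=X$. While some unanswered first-round query has at most $k$ items in $V$, answer it with 0 and delete its items from $V$. Answer the other first-round queries with 1. Each of these has at least $r$ items in the final set $V$, so all the answers are the true answers for $I=V$. If $s_0$ queries were answered with 0, then $n-|V|\le ks_0$.

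These answers determine the second round. Let $\mathcal F$ consist of the sets $Q\cap V$, where $Q$ is a first-round query with answer 1 or a second-round query. Take $A\subseteq B\subseteq V$ from Lemma 9. Both sets miss the first-round queries with answer 0 and meet those with answer 1. A second-round query meets $A$ if and only if it meets $B$. Hence $A$ and $B$ are twins. The algorithm asks $s=s_0+|\mathcal F|$ queries on them, and by (2),

$$hs\ \ge\ \gamma(n-|V|)+(h+r)|A|-|B|+\gamma(|V|-|B|).$$

This is (1) with $j=h$, and Lemma 1 completes the proof. ◀

## 5 Lower Bound for Adaptive Algorithms

Against an adaptive algorithm the adversary must answer each query before seeing the next. It does so by hiding each defective item in a block of $r$ items. It gives up a block as soon as a later query needs it.

▶ **Theorem 12.** *For every $n\ge1$ and $\lambda\ge1$ we have $T_\infty(n,\lambda)\ge c_k(\lambda)n$. In particular, $T_\infty(n,\lambda)\ge\lceil n/k\rceil$ when $\lambda\le k+1/2$.*

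**Proof.** At any time each item is *free*, *cleared*, *fixed*, or in exactly one *block* of $r$ items. At the start all items are free. A query $Q$ is answered by the first rule that applies.

1. If $Q$ contains a fixed item, answer 1.
2. If $Q$ meets a block, choose one such block and fix one of its items that lies in $Q$. Dissolve the block, make its other $k$ items free, and answer 1.
3. If $Q$ contains at least $r$ free items, make $r$ of them a new block and answer 1.
4. Otherwise clear the at most $k$ free items of $Q$ and answer 0.

Fixed and cleared items never change their status. Hence a query with answer 0 contains only cleared items. A query with answer 1 always contains a fixed item or a whole block, because a block is dissolved only when one of its items becomes fixed.

When the algorithm stops, let $A$ consist of the fixed items and one item from each block. Let $B$ be the set of items that are not cleared. Both sets agree with all the answers, so they are twins. If rule $i$ was used $s_i$ times, then

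$$|A|=s_3,\qquad|B|\ge s_2+r(s_3-s_2)=r|A|-ks_2,\qquad n-|B|\le ks_4.$$

Therefore the total number $s$ of queries satisfies

$$ks\ \ge\ ks_2+ks_3+ks_4\ \ge\ (r|A|-|B|)+k|A|+(n-|B|).$$

This is (1) with $j=k$, so Lemma 1 applies. Finally, $c_k(\lambda)=1/k$ when $\lambda\le k+1/2$. ◀

## 6 Upper Bounds

Each of our algorithms splits $X$ into disjoint *parts*. For every part it deduces a lower bound $L$ and an upper bound $U$ on the number of defective items in it. It outputs the sum of the upper bounds. The *slack* of a part is $\lambda L-U$. The output is a $\lambda$-estimate whenever the total slack is non-negative.

A part of at most $k$ items that is asked as one query has non-negative slack. Hence $T_1(n,\lambda)\le\lceil n/k\rceil$. This matches Theorem 6, and it matches Theorem 12 when $\lambda\le k+1/2$.

A part of $r$ items that is asked as one query and gets answer 1 has slack $\lambda-r<0$. We pay for it with triangles, which are the tight examples for the bound of [8]. If $P',P'',R$ are disjoint, no item lies in all three of the queries $P'\cup P''$, $P'\cup R$ and $P''\cup R$. So if all three have answer 1, their union contains at least two defective items.

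▶ **Theorem 13.** *For every $n\ge1$ and $\lambda\ge1$ we have $T_2(n,\lambda)\le c_h(\lambda)n+5$.*

**Proof.** If $c_h(\lambda)=1/k$, one round suffices. Otherwise $\lambda>k+k/(h+k)\ge k+1/2$. Put

$$x^*=\frac{(\lambda-\ell)n}{h\lambda},\qquad y^*=\frac{(r-\lambda)n}{h\lambda}.$$

Then $rx^*+\ell y^*=n$ and $x^*+2y^*=c_h(\lambda)n$. Let $x=\lfloor x^*\rfloor$ and $y=\lceil(n-rx)/\ell\rceil\ge y^*$.

**Algorithm 1** Two-Round-Estimate.

1. Split $X$ into $x$ *pools* of $r$ items and $y$ *reserves* of at most $\ell$ items.
2. In the first round ask every pool.
3. Match as many reserves as possible with distinct pools whose answer is 1.
4. In the second round ask every unmatched reserve. Also, for each matched pool $P$ and its reserve $R$, split $P$ into $P'$ and $P''$ of sizes $h$ and $\ell$, and ask $P'\cup R$ and $P''\cup R$.

The parts are the unmatched pools, the unmatched reserves and the sets $P\cup R$. For a part $P\cup R$, at least one of the two second-round answers is 1. If both are 1, take $(L,U)=(2,r+\ell)$. Otherwise take $(L,U)=(1,\ell)$. Since $\lambda<r$, the slack is at least $2\lambda-r-\ell$ in both cases. This is non-negative, because $2\lambda\ge2k+1\ge r+\ell$.

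So only unmatched pools with answer 1 have negative slack. If such a pool exists, all $y$ reserves are matched and there are at most $x-y$ such pools. The total slack is then at least

$$y(2\lambda-r-\ell)-(x-y)(r-\lambda)=y(\lambda-\ell)-x(r-\lambda)\ \ge\ y^*(\lambda-\ell)-x^*(r-\lambda)=0.$$

It remains to count the queries. Let $f=x^*-x<1$. Then $y<y^*+rf/\ell+1\le y^*+2f+1$. The number of queries is at most

$$x+2y<x^*+2y^*+3f+2<c_h(\lambda)n+5.$$ ◀

An adaptive algorithm can skip the third query of a triangle when the second has answer 0. This lets it use smaller reserves.

▶ **Theorem 14.** *Let $\lambda>k+1/2$.*

1. *If $k\le2$, then $T_\infty(n,\lambda)\le c_k(\lambda)n+8$.*
2. *If $k=3$ or $\lambda>k+2-\sqrt2$, then $T_\infty(n,\lambda)\le cn+8$ for some $c<1/k$ that depends only on $\lambda$.*

The algorithm has an integer parameter $a$ with $1\le a\le k$. We write $Z$ for the total slack of the parts formed so far.

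**Algorithm 2** Adaptive-Estimate$(a)$.

1. While at least $r+a$ items are in no part, take a set $P$ of $r$ such items and ask it.
   - If the answer is 0, or if $Z\ge r-\lambda$, make $P$ a part.
   - Otherwise take a set $R$ of $a$ further such items and a subset $P'\subset P$ of size $a$. Ask $P'\cup R$. If its answer is 1, also ask $(P\setminus P')\cup R$. Make $P\cup R$ a part.
2. At most $2k$ items remain. Split them into at most two parts of size at most $k$, and ask each part.

▶ **Lemma 15.** *Let $\lambda>k+1/2$ and $0<\mu\le2$. Put*

$$\sigma=\lambda-\mu(r-\lambda),\qquad\rho=\min\{\sigma,\ (2+\mu)a,\ \mu(r-a)\}.$$

*Algorithm 2 $\lambda$-estimates the number of defective items. If $\rho\ge k$, it asks at most $n/\rho+8$ queries.*

**Proof.** Define the *gain* of a part to be its size plus $(1+\mu)$ times its slack. The parts formed in step 1 are of five types.

| Answers | Size | $L$ | $U$ | Gain |
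|---|---|---|---|---|
| 0 | $r$ | $0$ | $0$ | $r$ |
| 1 | $r$ | $1$ | $r$ | $\sigma$ |
| 1, 0 | $r+a$ | $1$ | $r-a$ | $\sigma+(2+\mu)a$ |
| 1, 1, 0 | $r+a$ | $1$ | $a$ | $\sigma+r+\mu(r-a)$ |
| 1, 1, 1 | $r+a$ | $2$ | $r+a$ | $2\sigma+\mu(r-a)$ |

The first type has slack 0. The second has slack $\lambda-r$ and is formed only when $Z\ge r-\lambda$. The last three are formed only when $Z<r-\lambda<1$. Their slacks lie in $[0,k]$, because $1\le a\le k$ and $k+1/2<\lambda<r$. Hence $0\le Z\le k+1\le2k$ throughout step 1. Step 2 adds non-negative slack, so the output is correct.

Since $r\ge\sigma\ge\rho$, the table shows that the gain of each part is at least $\rho$ times its number of queries. The total gain in step 1 is at most $n+(1+\mu)Z\le n+6k$. If $\rho\ge k$, step 1 therefore asks at most $n/\rho+6$ queries. Step 2 asks at most two. ◀

**Proof of Theorem 14.** For $k\le2$ take $a=1$ and $\mu=\lambda/(2k+1-\lambda)$, which lies in $(1,2)$. Then $\sigma=\mu(r-a)=\mu k\le2+\mu$. Hence $\rho=\mu k=1/c_k(\lambda)>k$, and Lemma 15 gives the first statement.

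For the second statement it suffices to find $a$ and $\mu$ with $\rho>k$. If $k=3$, take $a=1$ and $\mu\in(1,2]$ with $\mu(4-\lambda)<\lambda-3$. Such a $\mu$ exists because $\lambda>7/2$. Then $\sigma$, $2+\mu$ and $3\mu$ all exceed 3.

If $\lambda>k+2-\sqrt2$, take $\mu=\sqrt2$ and $a=\lfloor k/(2+\sqrt2)\rfloor+1\le k$. The assumption on $\lambda$ is equivalent to $\sigma>k$, and clearly $(2+\mu)a>k$. Finally, $k/(2+\sqrt2)$ is not an integer, so

$$\mu(r-a)>\sqrt2\left(k-\frac{k}{2+\sqrt2}\right)=k.$$ ◀

## References

1. Abhishek Agarwal, Larkin Flodin, and Arya Mazumdar. Estimation of sparsity via simple measurements. 2017. arXiv:1707.06664.
2. Matthew Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Trans. Information Theory*, 65(4):2058–2061, 2019.
3. Matthew Aldridge, Oliver Johnson, and Jonathan Scarlett. Group testing: an information theory perspective. *Foundations and Trends in Communications and Information Theory*, 15(3–4):196–392, 2019.
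4. Nader H. Bshouty. Lower bound for non-adaptive estimation of the number of defective items. In *ISAAC 2019*, pages 2:1–2:9, 2019.
5. Nader H. Bshouty, Vivian E. Bshouty-Hurani, George Haddad, Thomas Hashem, Fadi Khoury, and Omar Sharafy. Adaptive group testing algorithms to estimate the number of defectives. In *ALT 2018*, pages 93–110, 2018. arXiv:1712.00615.
6. Nader H. Bshouty, Tsun-Ming Cheung, Gergely Harcos, Hamed Hatami, and Anthony Ostuni. A tight lower bound on non-adaptive group testing estimation. 2023. arXiv:2309.10286.
7. Nader H. Bshouty and Catherine A. Haddad-Zaknoon. Optimal deterministic group testing algorithms to estimate the number of defectives. 2020. arXiv:2009.02520.
8. Vašek Chvátal and Colin McDiarmid. Small transversals in hypergraphs. *Combinatorica*, 12(1):19–26, 1992.
9. Peter Damaschke and Azam Sheikh Muhammad. Competitive group testing and learning hidden vertex covers with minimum adaptivity. *Discrete Math., Alg. and Appl.*, 2(3):291–312, 2010.
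10. Robert Dorfman. The detection of defective members of large populations. *Ann. Math. Statist.*, 14(4):436–440, 1943.
11. M. C. Hu, F. K. Hwang, and Ju Kwei Wang. A boundary problem for group testing. *SIAM J. Algebraic Discrete Methods*, 2(2):81–87, 1981.
12. Bernt Lindström. A theorem on families of sets. *J. Combin. Theory Ser. A*, 13:274–277, 1972.
13. László Lovász and Michael D. Plummer. *Matching Theory*. North-Holland, 1986.
14. Dana Ron and Gilad Tsur. The power of an example: hidden set size approximation using group queries and conditional sampling. *ACM Trans. Computation Theory*, 8(4), 2016.
15. Keith H. Thompson. Estimation of the proportion of vectors in a natural population of insects. *Biometrics*, 18(4):568–578, 1962.
16. Helge Tverberg. On equal unions of sets. In *Studies in Pure Mathematics (Presented to Richard Rado)*, pages 249–250. Academic Press, 1971.
17. Peter Ungar. The cutoff point for group testing. *Comm. Pure Appl. Math.*, 13:49–54, 1960.
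18. S. D. Walter, S. W. Hildreth, and B. J. Beaty. Estimation of infection rates in populations of organisms using pools of variable size. *Am. J. Epidemiol.*, 112(1):124–128, 1980.
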